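# Estimating and Testing Stimulus-Locked Brain Networks under Arbitrary Temporal Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several people watch the same movie, covariances computed between their brains isolate the activity that the movie drives. Existing guarantees for the resulting stimulus-locked network restrict how the subject-specific effects may depend on one another over time. We ask what can be learned when this dependence is arbitrary. With $N$ subjects, the usual average over all pairs of subjects then has a worst-case error of order $1/N$, however long the movie is. We show that the optimal order is $N^{-3/2}$, and that a closed-form estimator attains it whenever the effects are symmetric with bounded variance. For $d$ regions and $n$ scans, with $\log d$ at most a small multiple of $\min(n,N)$, the minimax rate for estimating a smoothly varying network and for testing its maximum degree is $\{\log(dn)/n\}^{2/5}+\{\log(dN)/N^3\}^{1/2}$. For a single region we find the exact asymptotic minimax mean squared error. Effects of variance $\sigma^2$ contribute $125\sigma^4/(18\pi^2N^3)$, where the constant comes from minimizing free Fisher information.

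## 1 Introduction

In a natural viewing experiment, subjects are scanned while they all follow the same movie or story (Hasson et al., 2004). Each recording mixes a response shared by the audience with activity peculiar to one person. Because the peculiar parts are independent across people, correlating one brain with another removes them on average (Simony et al., 2016).

Tan et al. (2019) built a time-varying Gaussian graphical model on this idea. They estimated the stimulus-locked network from two subjects and tested whether its maximum degree ever exceeds a given number. For larger studies they proposed averaging within two groups of subjects, or a $U$-statistic over all pairs. Their theory treats the scans as independent, and they left both correlated scans and the $U$-statistic to future work.

Dependent data are usually handled by assuming that dependence decays with the time lag. This is the approach of Chen et al. (2013) for precision matrices, of Zhai et al. (2026) for graph testing under long memory, and of Maier et al. (2026) for noise ceiling estimators. In natural viewing, there is a specific reason to doubt such decay. Part of each subject's deviation is an idiosyncratic response to the stimulus itself (Nastase et al., 2019). A viewer who reacts unusually strongly to faces does so throughout the movie. Two viewers' deviations may then be independent and still follow the same time course, so that their product never averages out.

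In this paper we ask how much the design achieves by itself: how accurately do $N$ subjects determine the network if nothing is assumed about the temporal dependence of their individual effects? The $U$-statistic suggests the answer $1/N$. We prove that the answer is $N^{-3/2}$. Up to logarithms, $n^{4/15}$ subjects are therefore necessary and sufficient to recover the accuracy available with $n$ independent scans, whereas the $U$-statistic needs at least $n^{2/5}$. To our knowledge, neither this rate nor its exact constant has been obtained before.

Our proposal draws on three existing ideas. First, its leading term is a minimum-variance combination of subjects (Capon, 1969), or equivalently a ridge-regularized Hotelling statistic with subjects as observations (Chen et al., 2011). The closest technical work is that of Li et al. (2020), who optimize the ridge parameter of this statistic, and Robinson and Latimer (2025), who optimize nonlinear shrinkage using Hilbert transforms. They assume identically distributed observations, a bounded convergent population spectrum, and dimension proportional to sample size. In that regime regularization improves constants, and optimality is established within a family of tests. In our problem it changes the rate, and the lower bounds cover all procedures.

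Second, the gain of $N^{-1/2}$ has the same origin as in the Hutch++ trace estimator (Meyer et al., 2021): large directions are removed and small ones are averaged. Third, the exact constant is expressed through the free Fisher information of Voiculescu (1993, 1998).

## 2 Stimulus-Locked Networks with Dependent Subject-Specific Effects

### 2.1 A Statistical Model

Write $[n]=\{1,\dots,n\}$. At times $z_i=i/n$ we observe

$$X_i^{(\ell)}=S_i+E_i^{(\ell)}\in\mathbb R^d,\qquad S_i\sim N_d\{0,\Sigma(z_i)\},\qquad i\in[n],\ \ell\in[N].\tag{1}$$

The signal $S=(S_i)_{i\in[n]}$ and the arrays $E^{(\ell)}=(E_i^{(\ell)})_{i\in[n]}$, $\ell\in[N]$, are mutually independent. The network at time $z$ is the off-diagonal support of $\Theta(z)=\Sigma(z)^{-1}$.

To see the difficulty, take one region and independent $S_i\sim N(0,a)$. Let $x_\ell=n^{-1/2}(X_1^{(\ell)},\dots,X_n^{(\ell)})^T$, and let $G=(x_\ell^Tx_{\ell'})$ be the $N\times N$ Gram matrix. The two-group estimator and the $U$-statistic both have the form

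$$\hat a_W=\sum_{\ell\ne\ell'}W_{\ell\ell'}G_{\ell\ell'},$$

with fixed symmetric weights that sum to one. So does the signal power estimator of Sahani and Linden (2003).

Suppose that $E_i^{(\ell)}=\sigma\xi_\ell\phi_i$, where $\phi_i=\pm1$ is a fixed feature of the movie and the $\xi_\ell$ are independent standard normal variables. The terms of degree zero, one and two in $\xi$ are uncorrelated, so

$$\mathbb E(\hat a_W-a)^2\ \ge\ \frac{2a^2}{n}+2\sigma^4\sum_{\ell\neq\ell'}W_{\ell\ell'}^2\ \ge\ \frac{2a^2}{n}+\frac{2\sigma^4}{N(N-1)}.\tag{2}$$

### 2.2 A Resolvent Estimator of the Inter-Subject Covariance

Let $\mathbf 1\in\mathbb R^N$ be the vector of ones. For $\zeta\in\mathbb C\setminus[0,\infty)$, define

$$\hat a(\zeta)=\frac1{\mathbf 1^T(G-\zeta I)^{-1}\mathbf 1}-\frac1{\operatorname{tr}(G-\zeta I)^{-1}}.\tag{3}$$

Our basic estimator is $\hat a(-\lambda)$ for a fixed $\lambda>0$. Its first term equals

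$$\min_{\mathbf 1^Tw=1}\Big\{\Big\|\sum_\ell w_\ell x_\ell\Big\|^2+\lambda\|w\|^2\Big\}.$$

Weights that sum to one preserve the signal, and the minimization cancels time courses that recur among the subject-specific effects. An excess of order $1/N$ remains. The second term of (3) estimates this excess with relative error $N^{-1/2}$.

For the time-varying network, put

$$r=\Big\{\frac{\log(dn)}n\Big\}^{2/5}+\frac{\sqrt{\log(dN)}}{N^{3/2}}.\tag{4}$$

We construct $\hat\Sigma(z)$ in three steps.

1. Divide the scans into $L=\lceil r^{-1/2}\rceil$ consecutive blocks whose sizes differ by at most one. Divide the subjects into $N_0=\min(N,\lceil nr^{3/2}\rceil)$ nonempty groups, and treat each group average as one subject.
2. For a block $\mathcal I$ and regions $j,j'$, compute $\hat a(-\lambda)$ from the vectors $x_\ell=(X_{ij}^{(\ell)}\pm X_{ij'}^{(\ell)})_{i\in\mathcal I}/(2|\mathcal I|^{1/2})$. Call the two results $\hat a_+$ and $\hat a_-$.
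3. Set $\hat\Sigma_{jj'}=\hat a_+-\hat a_-$ at the mean time of the block. Interpolate linearly between these times, and extend the first and last pieces linearly to the ends of $[0,1]$.

We estimate the $j$th column of $\Theta(z)$ by CLIME (Cai et al., 2011):

$$\hat\Theta_j(z)\in\arg\min\{\|\beta\|_1:\ \|\hat\Sigma(z)\beta-I_j\|_\infty\le\tau\}.\tag{5}$$

Here $I_j$ is the $j$th column of the identity, and $\hat\Theta_j(z)=0$ if the program is infeasible.

### 2.3 Inference on Maximum Degree

The null hypothesis $H_0$ states that the network has maximum degree at most $k$ at every time. The alternative $\mathcal G_1(\theta)$ consists of the models in which, at some time, some column of $\Theta(z)$ has $k+1$ off-diagonal entries of magnitude at least $\theta$. This is the notion of signal strength used by Tan et al. (2019).

> **Algorithm 1. Testing maximum degree under arbitrary temporal dependence.**
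>
> **Input:** degree $k$; tuning parameter $\tau$; a bound $M$ on $\|\Theta_j(z)\|_1$.
>
> 1. Compute $\hat\Theta(z)$ from (5).
> 2. For each $z$ and $j$, count the off-diagonal entries of $\hat\Theta_j(z)$ that exceed $2M\tau$ in magnitude.
>
> **Output:** reject $H_0$ if some count exceeds $k$.

## 3 Theoretical Results

We fix $\sigma>0$, $M\ge2$, $\lambda>0$ and $\alpha\in(0,1/3)$, and allow $n$, $N$ and $d$ to vary.

### 3.1 Theoretical Results on Parameter Estimation

**Assumption 1.** Each array $E^{(\ell)}$ has the same law as $-E^{(\ell)}$. For every subject $\ell$, region $j$ and set $\mathcal I$ of at least $\sqrt n$ consecutive scans, $|\mathcal I|^{-1}\sum_{i\in\mathcal I}\mathbb E(E_{ij}^{(\ell)})^2\le\sigma^2$.

Every centered Gaussian array with variances at most $\sigma^2$ qualifies, whatever its correlations across scans and regions. The effects may also be nonstationary, heavy-tailed, and differently distributed in different subjects.

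**Assumption 2.** The signal is jointly Gaussian. For every $j$, the covariance matrix of $(S_{1j},\dots,S_{nj})$ has operator norm at most $M$. For all $z,j,j'$, we have $|\ddot\Sigma_{jj'}(z)|\le M$ and $\|\Theta_j(z)\|_1\le M$.

The signal may thus be autocorrelated, but only weakly. Some such restriction is needed, because all subjects share one realization of it.

**Theorem 1.** *There are $c_0,C_0>0$, depending only on $(\sigma,M,\lambda,\alpha)$, such that the following holds. Under Assumptions 1–2, if $d\ge2$ and $\log d\le c_0\min(n,N)$, then with probability at least $1-\alpha$,*

$$\sup_{z\in[0,1]}\|\hat\Sigma(z)-\Sigma(z)\|_{\max}\le C_0r.$$

The first term of $r$ is the rate of Tan et al. (2019) at the best bandwidth. The second is the entire cost of unrestricted dependence.

**Corollary 1.** *Let $\tau=MC_0r$. On the event in Theorem 1, $\sup_z\|\hat\Theta(z)-\Theta(z)\|_{\max}\le2M\tau$.*

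### 3.2 Theoretical Results on Topological Inference

Levels and powers below are uniform over Assumptions 1–2.

**Theorem 2.** *Under the conditions of Theorem 1, Algorithm 1 with $\tau=MC_0r$ has level $\alpha$. Its power is at least $1-\alpha$ on $\mathcal G_1(\theta)$ whenever $\theta>4M^2C_0r$.*

The next theorem shows that both terms of $r$ are necessary, including their logarithmic factors.

**Theorem 3.** *Fix $k\ge0$. There is $c_1=c_1(k,\sigma,\alpha)>0$ such that the following statements hold for all $N\ge2$ and $d\ge k+2$.*

*(i) Let $\log(dn)\le c_1N\sqrt n$ and $\theta\le c_1\min(r,1)$. Then every test of level $\alpha$ has power at most $2\alpha$ at some model in $\mathcal G_1(\theta)$. This remains true if the $S_i$ are known to be independent, the effects are known to be Gaussian with one law for all subjects, and the null is reduced to $\Sigma\equiv I$.*

*(ii) Let $d\ge2^N$, $\log(dn)\le c_1\sqrt n$ and $\theta\le c_1$. Then every test of level $\alpha$ has power at most $2\alpha$ at some model in $\mathcal G_1(\theta)$.*

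A more accurate estimator of $\Sigma$ or $\Theta$ would yield a more powerful test. Hence $r$ is also the minimax rate of estimation in the range of Theorem 1, once $c_0$ is small enough. With two subjects, part (i) shows that hubs of a fixed small strength stay undetectable as $n\to\infty$. Part (ii) shows that a condition of the form $\log d=O(N)$ cannot be dropped.

### 3.3 Theoretical Results on the Exact Minimax Risk

Return to one region with independent $S_i\sim N(0,a)$, where $a\in[0,A]$ and $A>0$ is fixed. Let

$$\mathcal R=\inf_{\hat a}\ \sup\ \mathbb E(\hat a-a)^2,$$

where the supremum is over $a$ and all effects satisfying Assumption 1. Let $\mathcal R_G$ be the same quantity when the effects are also Gaussian and identically distributed across subjects.

**Theorem 4.** *As $\min(n,N)\to\infty$, with no relation imposed between $n$ and $N$,*

$$\mathcal R=\{1+o(1)\}\Big(\frac{2A^2}n+\frac{125}{18\pi^2}\frac{\sigma^4}{N^3}\Big),\qquad \mathcal R_G=\{1+o(1)\}\Big(\frac{2A^2}n+\frac{\sigma^4}{2N^3}\Big).$$

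The first term is the risk of an oracle that observes $S$. The second should be compared with the term of order $N^{-2}$ in (2).

For small $\lambda$, the estimator $\hat a(-\lambda)$ comes within a factor arbitrarily close to one of $\mathcal R_G$. To approach $\mathcal R$, we combine complex values of $\zeta$. Let $\hat g(x)=N^{-1}\operatorname{tr}\{G-(x+\mathrm i\eta)I\}^{-1}$ and

$$\tilde a=\frac{\int_{-R}^R\operatorname{Re}\hat g(x)\,\operatorname{Im}\{\hat g(x)^2\,\hat a(x+\mathrm i\eta)\}\,dx}{\int_{-R}^R\operatorname{Re}\hat g(x)\,\operatorname{Im}\{\hat g(x)^2\}\,dx},\tag{6}$$

with $\eta$ small and $R$ large. For this theorem, both estimators are clipped to $[0,A]$ and use at most $n^{2/5}$ subjects.

The constant $125/(18\pi^2)\approx0.704$ arises as follows. Take $\sigma=1$. When the Gram matrix of the effects has spectral density $p$, the proof identifies the error variance as $2/\{N^3\Phi(p)\}$, where $\Phi(p)=(4\pi^2/3)\int p^3$ is the free Fisher information. Among densities on $[0,\infty)$ with mean at most one, $\Phi$ is minimized by

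$$p_0(y)\propto\sqrt{(5/2-y)_+},\qquad \Phi_0:=\Phi(p_0)=\frac{36\pi^2}{125}.$$

## 4 Discussion

Independence between subjects can replace assumptions on the temporal dependence of their effects, at a smaller price than pairwise averaging suggests. A few recurring time courses can be learned from differences between subjects, and a great many average out. In the Gaussian problem, the least favorable case has about $2N$ of them.

Symmetry cannot simply be replaced by a zero mean. Let $E_i^{(\ell)}=\xi_\ell\phi_i$, where $\xi_\ell$ is a centered two-point variable with variance $\sigma^2/2$ that equals $\sqrt\delta$ with probability $1-O(\delta)$. If $\delta$ is a small multiple of $1/N$, all the $\xi_\ell$ coincide with high probability. For a time course $\phi$ drawn from white noise, the data then look like a noiseless signal of variance $a+\delta$.

Our study is theoretical and includes no numerical evaluation. Algorithm 1 uses known bounds on $\sigma$ and $M$, and we do not provide a bootstrap calibration. For Gaussian effects whose laws differ between subjects, Theorem 4 places the constant between $1/2$ and $125/(18\pi^2)$. Its value is open, as is the exact constant for an off-diagonal entry.

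## Appendix A. Preliminaries

The constants $c,C>0$ may change between occurrences and depend only on quantities held fixed in the statement being proved. Let $J=\mathbf 1\mathbf 1^T$. We use four known facts.

**(F1)** Let $\epsilon$ have independent Rademacher or standard normal coordinates, and let $H$ be a real matrix. With probability at least $1-2e^{-t}$, $|\epsilon^TH\epsilon-\operatorname{tr}H|\le C(\|H\|_F\sqrt t+\|H\|_2t)$ (Rudelson and Vershynin, 2013).

**(F2)** If positive semidefinite matrices $H,H'$ agree as quadratic forms on a hyperplane, their eigenvalue counting functions differ by at most one, by Cauchy interlacing. Hence $|\operatorname{tr}f(H)-\operatorname{tr}f(H')|\le\int_0^\infty|f'|$.

**(F3)** Let $W$ be an $N\times N$ standard Wishart matrix with $2N$ degrees of freedom. Then $Y=1/(W^{-1})_{11}\sim\chi^2_{N+1}$ is independent of the entries other than $W_{11}$, and $W_{11}-Y$ is a function of those entries (Muirhead, 1982, Theorem 3.2.10). After a rotation, adding $tJ$ to $W$ therefore amounts to adding $Nt$ to $Y$.

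**(F4)** Let $V$ be a polynomial of positive even degree with positive leading coefficient. Let $p$ be a bounded density with support $[y_-,y_+]$. Suppose that $V(x)-2\int\log|x-y|\,p(y)\,dy$ is constant on the support and strictly larger outside it. Draw a real symmetric $N\times N$ matrix with density proportional to $\exp\{-(N/2)\operatorname{tr}V(\cdot)\}$. Then, in probability, its spectral distribution converges weakly to $p$ and its extreme eigenvalues converge to $y_\pm$ (Anderson et al., 2010, Theorem 2.6.1; Borot and Guionnet, 2013, Proposition 2.1).

The upper bounds reduce to the following *scalar setting*. We observe $x_\ell=s+e_\ell\in\mathbb R^b$ for $\ell\in[N]$, where $s,e_1,\dots,e_N$ are independent. The vector $s$ is centered Gaussian with $\|\operatorname{Cov}(s)\|_2\le M/b$. Each $e_\ell$ is symmetric, with $\mathbb E\|e_\ell\|^2\le\sigma^2$.

Let $\mathbf E=[e_1,\dots,e_N]$ and $\Xi=\mathbf E^T\mathbf E$. Let $\mu$ be the empirical spectral distribution of $\Xi$, and let $\Pi$ be the orthogonal projection onto the column space of $\mathbf E$. Define

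$$Q(f)=\mathbf 1^Tf(\Xi)\mathbf 1-\operatorname{tr}f(\Xi).$$

Multiplying the $e_\ell$ by independent Rademacher signs $\epsilon_\ell$ changes neither their joint law nor $\mu$. It turns $Q(f)$ into $\sum_{\ell\ne\ell'}\epsilon_\ell\epsilon_{\ell'}f(\Xi)_{\ell\ell'}$. Also, $\sum_\ell f(\Xi)_{\ell\ell}^2\ge N(\int f\,d\mu)^2$ for real $f$. Thus, for real $f$ that may depend on $\mu$,

$$\mathbb E\{Q(f)^2\mid\mu\}\le2N\operatorname{Var}_\mu(f).\tag{7}$$

For a fixed complex function $f$ bounded on $[0,\infty)$, (F1) gives

$$\mathbb P\{|Q(f)|>C\|f\|_\infty(\sqrt{Nt}+t)\}\le4e^{-t}.\tag{8}$$

Finally, put $K=(\Xi-\zeta I)^{-1}$, $g=N^{-1}\operatorname{tr}K$ and $\Delta=\mathbf 1^TK\mathbf 1-\operatorname{tr}K$.

## Appendix B. Proof of Theorems 1 and 2

We need two lemmas in the scalar setting. They are proved in Appendix C.

**Lemma 1.** *Fix $\gamma>0$, and let $\zeta$ lie in a fixed compact subset of $\mathbb C\setminus[0,\infty)$. If $N$ is large enough, $|g|\ge\gamma$ and $|\Delta|\le\gamma N/2$, then*

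$$\Big|\hat a(\zeta)-\|s\|^2+\frac{\Delta}{N^2g^2}\Big|\le C\Big(\frac1{N^2}+\frac{|\Delta|^2}{N^3}+|s^Ty_\zeta|+\|\Pi s\|^2\Big),\tag{9}$$

*where $y_\zeta\in\mathbb C^b$ is a function of $\mathbf E$ and $\zeta$ with $\|y_\zeta\|^2\le C/N$.*

**Lemma 2.** *For $1\le t\le cN$, with probability at least $1-Ce^{-t}$,*

$$\big|\hat a(-\lambda)-\mathbb E\|s\|^2\big|\le C\Big(\sqrt{\frac tb}+\frac Nb+\frac{\sqrt t}{N^{3/2}}\Big).$$

### B.1 Proof of Theorem 1

Since $d\ge2$, a small $c_0$ makes both $r$ and $\log(dN)/N$ as small as we wish. Each block has size $b\asymp n\sqrt r\ge n^{4/5}$, so $b\ge\sqrt n$. Group averages inherit Assumption 1. Each computation in step 2 is therefore an instance of the scalar setting with $N_0$ subjects. Its two signals satisfy

$$\mathbb E\|s_+\|^2-\mathbb E\|s_-\|^2=b^{-1}\sum_{i\in\mathcal I}\Sigma_{jj'}(z_i).\tag{10}$$

Take $t=\log(Cd^2L/\alpha)$. Since $L\le2\min(n,N)$, we have $t\le C\min\{\log(dn),\log(dN)\}$. By (4), $\log(dn)\le nr^{5/2}$. Hence $\sqrt{t/b}\le Cr$ and $N_0/b\le Cr$.

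If $N_0=N$, then $t\le cN_0$ and $\sqrt t/N_0^{3/2}\le Cr$. Otherwise $N_0\ge\log(dn)/r$, so $t/N_0\le Cr$ and the same two inequalities hold. By Lemma 2 and a union bound, with probability at least $1-\alpha$ all the averages (10) are estimated to within $Cr$.

By Taylor's theorem, (10) differs from $\Sigma_{jj'}$ at the mean time of the block by $O(L^{-2})=O(r)$. Step 3 uses bounded weights at times within $C/L$ of $z$, and it reproduces affine functions. Its error is therefore $O(r)$ uniformly in $z$. ∎

### B.2 Proof of Corollary 1 and Theorem 2

On the event in Theorem 1, $\Theta_j(z)$ is feasible in (5), so $\|\hat\Theta_j(z)\|_1\le M$. Suppressing $z$,

$$\hat\Theta_j-\Theta_j=\Theta\{(\Sigma-\hat\Sigma)\hat\Theta_j+(\hat\Sigma\hat\Theta_j-I_j)\}.$$

The right side has sup norm at most $M(MC_0r+\tau)=2M\tau$, which proves the corollary. Algorithm 1 then counts no zero entry of $\Theta(z)$, and it counts every off-diagonal entry larger than $4M\tau$ in magnitude. ∎

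## Appendix C. Proof of Technical Lemmas in Appendix B

### C.1 Proof of Lemma 1

Let the columns of the real matrix $U$ form an orthonormal basis of $\mathbf 1^\perp$. Put

$$H=G-\zeta I,\qquad q=1/(\mathbf 1^TK\mathbf 1),\qquad w=qK\mathbf 1,\qquad D=\mathbf EU.$$

Since $\mathbf 1^Tw=1$, the first row of $[w,U]^{-1}$ is $\mathbf 1^T$. The Schur complement formula applied to $[w,U]^TH[w,U]$ gives

$$\frac1{\mathbf 1^TH^{-1}\mathbf 1}=w^THw-w^THU(U^THU)^{-1}U^THw.$$

Here transposes are taken without conjugation. Now $G=(s\mathbf 1^T+\mathbf E)^T(s\mathbf 1^T+\mathbf E)$ and $(\Xi-\zeta I)w=q\mathbf 1$. Therefore $U^THw=D^Ts$, $U^THU=D^TD-\zeta I$, and

$$\frac1{\mathbf 1^TH^{-1}\mathbf 1}=\|s\|^2+q+2s^T\mathbf Ew-s^TD(D^TD-\zeta I)^{-1}D^Ts.\tag{11}$$

By the singular value decomposition of $D$, the last term has modulus at most $\|\Pi s\|^2\sup_{y\ge0}|y/(y-\zeta)|$.

The hypotheses give $|q|\le2/(\gamma N)$. Hence $y_\zeta=\mathbf Ew$ satisfies

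$$\|y_\zeta\|^2\le|q|^2N\sup_{y\ge0}\frac{y}{|y-\zeta|^2}\le\frac CN.$$

They also give

$$q=\frac1{Ng+\Delta}=\frac1{Ng}-\frac\Delta{N^2g^2}+O\Big(\frac{|\Delta|^2}{N^3}\Big).$$

Finally, $G$ and $\Xi$ agree as quadratic forms on $\mathbf 1^\perp$. By (F2),

$$\operatorname{tr}H^{-1}=Ng+O(1),\tag{12}$$

so $1/\operatorname{tr}H^{-1}=1/(Ng)+O(N^{-2})$. Subtracting this from (11) proves (9). ∎

### C.2 Proof of Lemma 2

Take $\zeta=-\lambda$. By Markov's and Hoeffding's inequalities, at least $N/4$ subjects have $\|e_\ell\|^2\le2\sigma^2$, except with probability $e^{-N/8}$. Since $K_{\ell\ell}\ge1/(\|e_\ell\|^2+\lambda)$, we then have $g\ge\gamma:=1/(8\sigma^2+4\lambda)$.

By (8), $|\Delta|\le C\sqrt{Nt}\le\gamma N/2$ with probability at least $1-4e^{-t}$, provided that $c$ is small. Lemma 1 applies, and its terms that do not involve $s$ are $O(\sqrt t/N^{3/2})$.

Condition on $\mathbf E$. By (F1) and the Gaussian tail bound, except with probability $Ce^{-t}$,

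$$\big|\|s\|^2-\mathbb E\|s\|^2\big|\le C\Big(\sqrt{\frac tb}+\frac tb\Big),\qquad\|\Pi s\|^2\le C\frac{N+t}b,\qquad|s^Ty_\zeta|\le C\sqrt{\frac t{bN}}.$$

The result follows because $t\le cN$. ∎

## Appendix D. Proof of Theorem 3

We use a mixture of local perturbations, as in Lu et al. (2018) and Neykov et al. (2019). The argument for the first term of $r$ is standard. For the second, we hide the perturbation in the Gram matrix of the effects.

**The perturbations.** Fix a smooth function $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$, with $\psi(1/2)=1$. For small $\delta>0$, put $h=(\delta\|\ddot\psi\|_\infty)^{1/2}$. Choose $\lfloor d/(k+2)\rfloor$ disjoint sets of $k+2$ regions, and $\lfloor1/h\rfloor$ disjoint time intervals of length $h$. A *cell* $\omega$ consists of one set and one interval. The number of cells is $D\ge cd/\sqrt\delta$.

Let $f_\omega$ be the indicator vector of the set, normalized to unit length. Let $\psi_\omega$ be $\psi$ rescaled to the interval. We compare $\Sigma\equiv I$ with

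$$\Sigma_\omega(z)=I+\delta\psi_\omega(z)f_\omega f_\omega^T,$$

taking the $S_i$ independent. Assumption 2 holds. At the peak of $\psi_\omega$, the network contains a clique on $k+2$ regions whose entries have magnitude $\delta/\{(1+\delta)(k+2)\}$. Thus $\Sigma_\omega$ belongs to $\mathcal G_1\{\delta/(2k+4)\}$.

In each construction below, the arrays $Y_\omega=(f_\omega^TX_i^{(\ell)})$, with $z_i$ in the interval of $\omega$, are independent of one another and of the remaining coordinates. Alternative $\omega$ changes only the law of $Y_\omega$. Suppose that its likelihood ratio has second moment at most $\Lambda$ under the null. Then the uniform mixture of alternatives has chi-squared divergence at most $\Lambda/D$ from the null.

We also allow a prior on the law of the effects. If it violates Assumption 1 with probability at most $\varepsilon$, then any test of level $\alpha$ has power at most

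$$\frac{\alpha+\varepsilon+\sqrt{\Lambda/D}}{1-\varepsilon}$$

at some admissible alternative. It suffices to make $\varepsilon$ and $\Lambda/D$ small. Below, $\kappa>0$ is a small constant on which $c$ and $C$ do not depend.

**The first term of $r$.** Set the effects to zero, and take $\delta=\kappa\min[1,\{\log(dn)/n\}^{2/5}]$. The second moment is

$$\prod_i\{1-\delta^2\psi_\omega(z_i)^2\}^{-1/2}\le e^{(nh+1)\delta^2}\le e\,(dn)^{C\kappa^{5/2}}.$$

Since $\log x\le\sqrt x$, we have $D\ge c\kappa^{-1/2}(dn)^{1/10}$. Hence $\Lambda/D\le C\sqrt\kappa$ for small $\kappa$.

**The second term of $r$.** For vectors $\phi_{\omega i}\in\mathbb R^{2N}$, let

$$E_i^{(\ell)}=\sum_\omega\Big\{\frac{\sigma^2\psi_\omega(z_i)}{4N}\Big\}^{1/2}(\phi_{\omega i}^T\xi_{\omega\ell})\,f_\omega,\qquad\xi_{\omega\ell}\overset{\text{i.i.d.}}\sim N(0,I_{2N}).$$

For fixed $\phi$, these effects are Gaussian, independent and identically distributed across subjects. As a prior, draw the $\phi_{\omega i}$ independently from $N(0,I_{2N})$. Since $\mathbb P(\chi^2_\nu>2\nu)\le e^{-\nu/8}$, a union bound gives $\varepsilon\le dn^2e^{-N\sqrt n/4}$. This is small when $c_1$ is small.

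Now condition on $\xi$ and integrate out $\phi$. The vectors $(f_\omega^TX_i^{(\ell)})_{\ell\in[N]}$ are independent over $i$ and centered Gaussian. Under the null and under alternative $\omega$, their covariances are respectively

$$J+\psi_\omega(z_i)\,\Xi\qquad\text{and}\qquad J+\psi_\omega(z_i)(\Xi+\delta J),$$

where $\Xi=\sigma^2W/(4N)$ and $W$ is as in (F3). By data processing and (F3), it suffices to compare $Y\sim\chi^2_{N+1}$ with $Y+T$, where $T=4N^2\delta/\sigma^2$.

Put $\nu=(N-1)/2$ and $x=T/(2\nu)$. The density of $Y$ is proportional to $y^\nu e^{-y/2}$, so we may take $\Lambda=e^{T/2}\,\mathbb E(1+T/Y)^{-\nu}$. The convex function $y\mapsto\log(1+T/y)$ lies above its tangent at $2\nu$. Therefore

$$\Lambda\le e^{\nu x}(1+x)^{-\nu}\,\mathbb E\exp\Big\{\frac{x(Y-2\nu)}{2(1+x)}\Big\}=(1+x)\exp\Big(\frac{\nu x^2}{1+x}\Big)\le2e^{CN^3\delta^2}.$$

Take $\delta=\kappa\min\{1,\sqrt{\log(dN)}/N^{3/2}\}$. Then $\Lambda\le2(dN)^{C\kappa^2}$ and $D\ge c\kappa^{-1/2}(dN)^{1/2}$, so again $\Lambda/D\le C\sqrt\kappa$. Using whichever of the two constructions has the larger $\delta$ proves (i).

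**Proof of (ii).** Take $\delta=\kappa\le\sigma^2/2$ and

$$E_i^{(\ell)}=\sum_\omega\{\delta\psi_\omega(z_i)\}^{1/2}\phi_{\omega i}\,\epsilon_{\omega\ell}\,f_\omega,$$

with independent Rademacher signs $\epsilon_{\omega\ell}$ and independent standard normal priors on the scalars $\phi_{\omega i}$. Under alternative $\omega$, omit the term for $\omega$. Here $\varepsilon\le dn^2e^{-\sqrt n/8}$.

Under the null, the $N$ signs in cell $\omega$ agree with probability $2^{1-N}$. When they do, $Y_\omega$ has exactly its alternative law. Hence $\Lambda\le2^{N-1}$ and $\Lambda/D\le C\sqrt\kappa$. ∎

## Appendix E. Proof of Theorem 4

By rescaling, take $\sigma=1$. We use three lemmas, which are proved in Appendix F.

For a compactly supported probability measure $\mu$ on $[0,\infty)$, write $u(x)+\mathrm iv(x)=\int(y-x-\mathrm i\eta)^{-1}d\mu(y)$ with $u,v$ real. Put

$$B=2\int_{-R}^Ru^2v\,dx,\qquad F(y)=\int_{-R}^Ru(x)\operatorname{Im}\frac1{y-x-\mathrm i\eta}\,dx.$$

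**Lemma 3.** *We always have $\int F^2d\mu\le\pi B/2$. For each $\varepsilon\in(0,1)$ there are $\eta>0$ and $R\ge10$ such that $2B/\pi\ge\Phi_0-\varepsilon$ whenever*

$$\int(1-y/T)_+\,d\mu(y)\ge1-\frac1T-\frac1R\qquad\text{for }T=\frac52\text{ and }T=\frac R2.\tag{13}$$

**Lemma 4.** *In the scalar setting, let the $e_\ell$ be Gaussian and identically distributed. Put $m_j=N^{-1}\operatorname{tr}(\Xi+\lambda I)^{-j}$ and $\bar m_j=\mathbb Em_j$ for $j=1,2$. Then $\mathbb P(|m_j-\bar m_j|>t)\le2e^{-cNt^2}$, and*

$$\bar m_1\ge\frac1{1+\lambda},\qquad\bar m_2\le(1+\lambda)\bar m_1^3+CN^{-1/4}.$$

For a density $\rho_N$ on real symmetric $N\times N$ matrices, let $I(\rho_N)=\int(\partial_J\rho_N)^2/\rho_N$, where $\partial_J$ is the derivative in direction $J$.

**Lemma 5.** *For each $\varepsilon>0$ there are $\varepsilon_1>0$ and, for all large $N$, a Lipschitz density $\rho_N$ with the following properties. It is invariant under orthogonal conjugation. It is supported on matrices with spectrum in $[\varepsilon_1,4]$ and trace at most $(1-\varepsilon_1)N$. Finally, $I(\rho_N)\le(\Phi_0+\varepsilon)N^3/2$.*

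### E.1 Upper Bounds

If $N>n^{2/5}$, use only $\lfloor n^{2/5}\rfloor$ subjects. This changes the claimed risks by $o(1/n)$, so we may assume that $N\le n^{2/5}$. We are in the scalar setting with $b=n$ and $M=\max(A,2)$.

Call a quantity *negligible* if its second moment, restricted to the event under discussion, is $o(n^{-1}+N^{-3})$ uniformly over the model. When $|g|\ge\gamma$ and $|\Delta|\le2N^{2/3}$, the right side of (9) is negligible. Indeed, its second moment is

$$O\{N^{-10/3}+(nN)^{-1}+N^2/n^2\}.$$

Because the estimators are clipped, events of probability $o(N^{-3})$ can be ignored.

**Upper bound for $\mathcal R$.** Choose $\eta$ and $R$ as in Lemma 3, and let $\mathcal A$ be the event that (13) holds. For convex $\varphi$, Jensen's inequality gives $\int\varphi\,d\mu\ge N^{-1}\sum_\ell\varphi(\|e_\ell\|^2)$. Also, $\mathbb E(1-\|e_\ell\|^2/T)_+\ge1-1/T$. By Hoeffding's inequality, $\mathbb P(\mathcal A^c)\le2e^{-2N/R^2}$.

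Consider $\zeta=x+\mathrm i\eta$ with $|x|\le R$, so that $g=u+\mathrm iv$. On $\mathcal A$ we have $\mu([0,5/2])\ge1/2$, and hence $|g|\ge v\ge\gamma$ for a constant $\gamma>0$. The function $x\mapsto\Delta$ is $(2N/\eta^2)$-Lipschitz. Applying (8) on a grid of mesh $1/N$ shows that $\sup_x|\Delta|\le2N^{2/3}$, except with probability $CNe^{-cN^{1/3}}$.

Work on these two events. By (12), $\hat g=g+O(1/N)$ uniformly in $x$. The denominator of (6) is thus $B+O(1/N)$, which is bounded away from zero. Moreover, $\int_{-R}^Ru\operatorname{Im}\Delta\,dx=Q(F)$. Substituting (9) in (6) and using Minkowski's integral inequality gives

$$\tilde a-a=(\|s\|^2-a)-\frac{Q(F)}{N^2B}+\text{a negligible term}.$$

The first term is centered, independent of the effects, and has variance $2a^2/n$. By (7) and Lemma 3,

$$\mathbb E\Big\{\frac{Q(F)^2}{N^4B^2};\mathcal A\Big\}\le\mathbb E\Big(\frac{\pi}{N^3B};\mathcal A\Big)\le\frac2{(\Phi_0-\varepsilon)N^3}.$$

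Since $\varepsilon$ is arbitrary and $2/\Phi_0=125/(18\pi^2)$, the bound follows.

**Upper bound for $\mathcal R_G$.** Take $\zeta=-\lambda$. By Lemma 4 and (8), we may work on the events $|m_j-\bar m_j|\le N^{-1/3}$ and $|\Delta|\le N^{2/3}$. Lemma 1 gives

$$\hat a(-\lambda)-a=(\|s\|^2-a)-\frac{\Delta}{N^2m_1^2}+\text{a negligible term}.$$

By (7) and Lemma 4, the second moment of the middle term given $\mu$ is at most

$$\frac2{N^3}\,\frac{m_2-m_1^2}{m_1^4}\le\frac2{N^3}\Big\{\frac{1+\lambda}{m_1}-\frac1{m_1^2}+o(1)\Big\}\le\frac{(1+\lambda)^2+o(1)}{2N^3}.$$

Since $\lambda>0$ is arbitrary, the bound follows.

### E.2 Lower Bounds

We use a directional form of the van Trees inequality (Gill and Levit, 1995). Estimators may be assumed to lie in $[0,A]$. Give $a$ a fixed smooth density $\rho$, supported in $[(1-\varepsilon)A,A]$, with finite Fisher information $I_\rho$. Independently draw $\Xi$ from one of the two densities $\rho_N$ specified below. Given $(a,\Xi)$, let the data be $n$ independent $N_N(0,\Gamma)$ vectors, where $\Gamma=aJ+\Xi$.

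Let $f$ be the joint density of $(a,\Xi)$ and the data. For $\gamma\in(0,1)$, put $\partial=\partial_a-\gamma\partial_J$. For both priors, $f$ is absolutely continuous and compactly supported along almost every line in this direction. Integration by parts gives $\int(\hat a-a)\,\partial f=1$. By the Cauchy–Schwarz inequality, the Bayes risk is at least $1/\mathbb E(\partial\log f)^2$.

The scores of the three factors of $f$ are uncorrelated. We also have $\partial\Gamma=(1-\gamma)J$ and $\mathbf 1^T\Gamma^{-1}\mathbf 1\le1/a$. With $I_n=n/\{2(1-\varepsilon)^2A^2\}$, it follows that

$$\mathbb E(\partial\log f)^2\le I_\rho+\gamma^2I(\rho_N)+(1-\gamma)^2I_n.$$

Suppose that $I(\rho_N)\le I_N^*$, where $I_N^*\to\infty$. Taking $\gamma=I_n/(I_n+I_N^*)$ gives

$$\text{Bayes risk}\ \ge\ \{1+o(1)\}\Big(\frac1{I_n}+\frac1{I_N^*}\Big).\tag{14}$$

If $N\ge\sqrt n$, then $N^{-3}=o(1/n)$. In that case we set the effects to zero, and the ordinary van Trees inequality gives the required bound $\{1+o(1)\}/I_n$. So assume that $N<\sqrt n$. It remains to realize the experiment above within model (1). A prior that violates Assumption 1 with probability $o(n^{-1}+N^{-3})$ is acceptable, because the loss is at most $A^2$.

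**Lower bound for $\mathcal R$.** Draw $\Xi_0$ from the density in Lemma 5, and then draw $\phi_1,\dots,\phi_n$ independently from $N_N(0,\Xi_0)$. Let $E_i^{(\ell)}=\epsilon_\ell\phi_{i\ell}$, with independent Rademacher signs. For fixed $\phi$, these effects are symmetric and independent across subjects.

By orthogonal invariance and concentration on the sphere, all diagonal entries of $\Xi_0$ are at most $1-\varepsilon_1/2$, except with probability $CNe^{-cN}$. Given this event, chi-squared tail bounds show that Assumption 1 fails with probability at most $Nn^2e^{-c\sqrt n}$.

After integrating out $\phi$, we obtain the experiment above with $\Xi=\operatorname{diag}(\epsilon)\,\Xi_0\operatorname{diag}(\epsilon)$, which has density $\rho_N$. Apply (14) with $I_N^*=(\Phi_0+\varepsilon)N^3/2$, and let $\varepsilon\downarrow0$.

**Lower bound for $\mathcal R_G$.** Let $E_i^{(\ell)}=\{(1-\varepsilon)/(2N)\}^{1/2}\phi_i^T\xi_\ell$, with independent $\xi_\ell\sim N(0,I_{2N})$ and independent $N(0,I_{2N})$ priors on the $\phi_i$. Assumption 1 fails with probability at most $n^2e^{-c\sqrt n}$. Integrating out $\phi$ gives the experiment above with $\Xi=(1-\varepsilon)W/(2N)$.

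The Fisher information for location of $\chi^2_{N+1}$ is $1/\{2(N-3)\}$. By (F3),

$$I(\rho_N)=\frac{2N^4}{(1-\varepsilon)^2(N-3)}.$$

Apply (14), and let $\varepsilon\downarrow0$. ∎

## Appendix F. Proof of Technical Lemmas in Appendix E

### F.1 Proof of Lemma 3

Let $P_\eta(x)=\eta/\{\pi(x^2+\eta^2)\}$ and $p_\eta=P_\eta*\mu$, so that $v=\pi p_\eta$. By the Cauchy–Schwarz inequality,

$$F(y)^2\le\pi^2\int_{-R}^Ru(x)^2P_\eta(y-x)\,dx.$$

Integrating against $\mu$ proves the first claim.

The function $u+\mathrm iv$ extends analytically to the closed upper half-plane and is $O(1/|x|)$ at infinity. Hence $\int_{\mathbb R}(u+\mathrm iv)^3=0$. The imaginary part of this equation is the classical identity

$$3\int_{\mathbb R}u^2v=\int_{\mathbb R}v^3.\tag{15}$$

Since $|u|\le1/\eta$, it follows that

$$\frac{2B}\pi\ge\frac{4\pi^2}3\int p_\eta^3-\frac4{\eta^2}\int_{|x|>R}p_\eta.\tag{16}$$

Let $\varphi:\mathbb R\to[0,5/2]$ be continuous, equal to $(5/2-y)_+$ for $y\ge0$, and zero for $y\le-\kappa$. By Hölder's inequality and (13),

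$$\|p_\eta\|_3\,\|\varphi\|_{3/2}\ge\int(P_\eta*\varphi)\,d\mu\ge\frac32-\frac5{2R}-\|P_\eta*\varphi-\varphi\|_\infty.$$

As $\kappa\downarrow0$, $\|\varphi\|_{3/2}\to5/2$. Choosing $\kappa$ small, then $\eta$ small, and then $R$ large makes the resulting lower bound on $\|p_\eta\|_3$ arbitrarily close to $3/5$.

Condition (13) also gives $\mu((R/2,\infty))\le3/R$. For fixed $\eta$, the last term of (16) therefore tends to zero as $R\to\infty$, uniformly in $\mu$. Finally, $(4\pi^2/3)(3/5)^3=\Phi_0$. ∎

### F.2 Proof of Lemma 4

Replacing one subject changes one row and column of $\Xi$. By (F2), it changes $m_j$ by at most $\lambda^{-j}/N$, so the tail bound follows from McDiarmid's inequality. Jensen's inequality gives $\bar m_1\ge1/(1+\lambda)$.

For the last claim we use the standard Marchenko–Pastur resolvent argument. Write $\Xi=\sum_ic_i\xi_i\xi_i^T$, where the $c_i$ are the eigenvalues of $\operatorname{Cov}(e_1)$ and the $\xi_i\sim N(0,I_N)$ are independent. Then $\sum_ic_i\le1$. Put $\beta_i=N^{-1}\xi_i^T(\Xi-c_i\xi_i\xi_i^T+\lambda I)^{-1}\xi_i$. The Sherman–Morrison formula gives

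$$1=\lambda m_1+\sum_i\frac{c_i\beta_i}{1+Nc_i\beta_i}.$$

By (F1), (F2) and the tail bound, $\mathbb E|\beta_i-\bar m_1|\le CN^{-1/2}$. The map $\beta\mapsto\beta/(1+Nc_i\beta)$ is 1-Lipschitz on $[0,\infty)$. With $y_i=1/(1+Nc_i\bar m_1)$, we obtain

$$H(\lambda):=\bar m_1\Big(\lambda+\sum_ic_iy_i\Big)-1=O(N^{-1/2}),$$

locally uniformly in $\lambda>0$.

The second derivative of the same map has modulus at most $2/\beta$, and $\bar m_1$ is bounded below with locally bounded derivatives. Hence $H''$ is locally bounded, uniformly in $N$ and $(c_i)$. A difference quotient with step $N^{-1/4}$ gives

$$H'(\lambda)=\bar m_1-\bar m_2\Big(\lambda+\sum_ic_iy_i^2\Big)=O(N^{-1/4}).$$

By the Cauchy–Schwarz inequality,

$$(1+\lambda)\Big(\lambda+\sum_ic_iy_i^2\Big)\ge\Big(\lambda+\sum_ic_iy_i\Big)^2=\bar m_1^{-2}+O(N^{-1/2}).$$

The last two displays prove the claim. ∎

### F.3 Proof of Lemma 5

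**The spectral density.** The density $p_0$ has mean one and $\int p_0^3=27/125$. Contract it slightly and shift it slightly to the right, so that its mean is below one and its support is $[y_-,y_+]\subset(0,3)$. The result can be approximated in $L^3$ by densities

$$p(y)=P(y)\sqrt{(y-y_-)(y_+-y)},\qquad y\in[y_-,y_+],$$

where $P$ is a polynomial that is positive on $\mathbb R$.

To see this, first approximate by a nonnegative continuous function supported inside $(y_-,y_+)$. Divide it by the square-root factor, and approximate the square root of the quotient uniformly by a polynomial. Square that polynomial, add a small positive constant, and normalize. We may therefore fix such a $p$ with mean below one and $\Phi(p)<\Phi_0+\varepsilon$.

**The potential.** Let $m(\zeta)=\int p(y)(\zeta-y)^{-1}dy$. Let $\varsigma(\zeta)=\sqrt{(\zeta-y_-)(\zeta-y_+)}$ be the branch that is analytic off $[y_-,y_+]$ and asymptotic to $\zeta$. The jumps of $m$ and $\pi P\varsigma$ across the interval cancel, and both functions are bounded near its endpoints. Their sum is thus entire with polynomial growth. Define a real polynomial $V$ by

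$$V'=2(m+\pi P\varsigma).$$

It has even degree and positive leading coefficient.

The derivative of $V(x)-2\int\log|x-y|\,p(y)\,dy$ is $2\pi P(x)\operatorname{Re}\varsigma(x)$. This is negative to the left of the support, zero on it, and positive to its right. Hence (F4) applies.

On the support, $V'=2\operatorname{Re}m$. Since $p$ is Hölder continuous, $m$ is continuous up to the real axis from above. We may therefore let $\eta\downarrow0$ in (15), which gives

$$\int(V')^2p=\Phi(p).\tag{17}$$

**The prior.** Let $\mathbb E_V$ denote expectation under the law in (F4). Choose $\varepsilon_1>0$ with $2\varepsilon_1<\min\{y_-,1-\int y\,p(y)\,dy\}$. Let $\Psi(\Xi)\in[0,1]$ be a product of fixed Lipschitz cutoffs of $\lambda_{\min}(\Xi)$, $\lambda_{\max}(\Xi)$ and $\operatorname{tr}\Xi/N$. Choose them so that $\Psi$ vanishes outside the set described in the lemma, and equals one when

$$\lambda_{\min}\ge2\varepsilon_1,\qquad\lambda_{\max}\le3,\qquad\operatorname{tr}\Xi/N\le1-2\varepsilon_1.$$

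By (F4), $\mathbb E_V\Psi^2\to1$. The function $\Psi$ is $C$-Lipschitz in operator norm, so $|\partial_I\Psi|\le C$ and $|\partial_J\Psi|\le CN$. Set $\rho_N\propto\Psi^2\exp\{-(N/2)\operatorname{tr}V(\Xi)\}$. Then

$$I(\rho_N)=\frac{\mathbb E_V\{2\partial_J\Psi-(N/2)\,\Psi\,\mathbf 1^TV'(\Xi)\mathbf 1\}^2}{\mathbb E_V\Psi^2}.\tag{18}$$

Orthogonal invariance gives

$$\mathbb E_V\big[\{\mathbf 1^TV'(\Xi)\mathbf 1\}^2\mid\text{spectrum}\big]=\frac N{N+2}\Big[\{\operatorname{tr}V'(\Xi)\}^2+2\operatorname{tr}\{V'(\Xi)^2\}\Big].$$

Integration by parts in direction $I$ gives

$$\frac N2\,\mathbb E_V\big[\Psi^2\{\operatorname{tr}V'(\Xi)\}^2\big]=\mathbb E_V\big\{\Psi^2\operatorname{tr}V''(\Xi)+2\Psi\,\partial_I\Psi\operatorname{tr}V'(\Xi)\big\}=O(N),$$

because the spectrum is bounded on the support of $\Psi$. By (F4) and (17), $\mathbb E_V[\Psi^2\operatorname{tr}\{V'(\Xi)^2\}]=N\{\Phi(p)+o(1)\}$.

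The second term inside the square in (18) thus has second moment $N^3\{\Phi(p)+o(1)\}/2$, while the first has second moment $O(N^2)$. Hence $I(\rho_N)=N^3\{\Phi(p)+o(1)\}/2$, which proves the lemma. ∎

## References

Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.

Borot, G. and Guionnet, A. (2013). Asymptotic expansion of β matrix models in the one-cut regime. *Comm. Math. Phys.* 317, 447–483.

Cai, T., Liu, W. and Luo, X. (2011). A constrained ℓ₁ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106, 594–607.

Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. *Proc. IEEE* 57, 1408–1418.

Chen, L. S., Paul, D., Prentice, R. L. and Wang, P. (2011). A regularized Hotelling's T² test for pathway analysis in proteomic studies. *J. Amer. Statist. Assoc.* 106, 1345–1360.

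Chen, X., Xu, M. and Wu, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. *Ann. Statist.* 41, 2994–3021.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Hasson, U., Nir, Y., Levy, I., Fuhrmann, G. and Malach, R. (2004). Intersubject synchronization of cortical activity during natural vision. *Science* 303, 1634–1640.

Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's T² test in high dimension. *Ann. Statist.* 48, 1815–1847.

Lu, J., Kolar, M. and Liu, H. (2018). Post-regularization inference for time-varying nonparanormal graphical models. *J. Mach. Learn. Res.* 18.

Maier, A., Gruaz, L., Schrimpf, M. and Brea, J. (2026). Accuracy of noise ceiling estimators for brain scores. arXiv:2611.32792.

Meyer, R. A., Musco, C., Musco, C. and Woodruff, D. P. (2021). Hutch++: optimal stochastic trace estimation. *Symposium on Simplicity in Algorithms*, 142–155.

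Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Nastase, S. A., Gazzola, V., Hasson, U. and Keysers, C. (2019). Measuring shared responses across subjects using intersubject correlation. *Soc. Cogn. Affect. Neurosci.* 14, 667–685.

Neykov, M., Lu, J. and Liu, H. (2019). Combinatorial inference for graphical models. *Ann. Statist.* 47, 795–827.

Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's T² in high dimensions. arXiv:2502.02006.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Sahani, M. and Linden, J. F. (2003). How linear are auditory cortical responses? *Advances in Neural Information Processing Systems* 15.

Simony, E. et al. (2016). Dynamic reconfiguration of the default mode network during narrative comprehension. *Nat. Commun.* 7, 12141.

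Tan, K. M., Lu, J., Zhang, T. and Liu, H. (2019). Estimating and inferring the maximum degree of stimulus-locked time-varying brain connectivity networks. arXiv:1905.11588.

Voiculescu, D. (1993, 1998). The analogues of entropy and of Fisher's information measure in free probability theory, I and V. *Comm. Math. Phys.* 155, 71–92; *Invent. Math.* 132, 189–227.

Zhai, P. S., Zhong, P.-S. and Wu, W. B. (2026). High-dimensional Gaussian graphical model testing for long-memory time series. arXiv:2609.30565.
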